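\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\age}{\operatorname{age}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}

\title{Iterated-Logarithm Minimax Rates for Nonsmooth Strongly Convex Optimization under Hidden Markov Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for gradient methods driven by a Markov chain usually exceed their independent counterparts by a logarithmic factor. We determine how much of this factor is necessary in the strongly convex model of Doan, Nguyen, Pham and Romberg. In this model only the expected objective is convex, no smoothness is assumed, the samples grow at most linearly, and their bias decays geometrically. A method sees one gradient sample per transition and does not see the state of the chain. For fixed problem constants and unrestricted dimension, we prove that the minimax mean squared error after $k$ samples is of order $(\log^*k)^2/k$, where $\log^*$ is the iterated logarithm. A lower bound of order $(\log^*k)/k$ remains valid when the chain mixes in total variation at any prescribed geometric rate. Thus the logarithm can be reduced enormously, but no first-order method attains the independent rate $1/k$ over this class.
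\end{abstract}

\section{Introduction}

With independent subgradient samples, stochastic gradient descent ({\sf SGD}) minimizes a strongly convex function at the rate $1/k$. This requires neither smoothness of the objective nor convexity of the individual losses \cite{HK}. When the samples come from a Markov chain, the current iterate is correlated with the next sample, and the resulting bias has to be controlled. Doan, Nguyen, Pham and Romberg \cite{DNPR} study this problem assuming only linear growth of the samples and geometric decay of their bias. For strongly convex objectives they state the rate $(\log k)/k$, and they attribute the logarithm to mixing.\footnote{We use no result of \cite{DNPR}. The proof of their Lemma 3 applies the mixing assumption at an iterate that is not measurable with respect to the conditioning $\sigma$-field. The rate $(\log k)/k$ is in any case attained by projected {\sf SGD} that keeps one sample out of every $\Theta(\log k)$, the data-drop device of \cite{BJNNW}.} We ask how far this rate can be improved by an arbitrary first-order method.

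Existing upper bounds control the bias in one of two ways. The first compares the current iterate with an older one, which needs regularity of the individual losses: convexity in \cite{DAJJ}, or Lipschitz gradients in \cite{Even,Kar,SCA}. The second holds the iterate fixed while the chain mixes. It includes data dropping \cite{BJNNW} and the multilevel Monte Carlo estimators of \cite{DL,BSSGNM}. Data dropping and the method of Dorfman and Levy \cite{DL} need no such regularity, and both lose a power of $\log k$. The lower bounds in \cite{DAJJ,BJNNW,Even,BSSGNM,SCA} show that a mixing or hitting time must enter the rate. When that time is held fixed, they give nothing beyond the independent order in $k$. To our knowledge, it was not known whether any unbounded factor is necessary.

\subsection{Main contributions}

Under the assumptions of \cite{DNPR} for strongly convex objectives, with unobserved states, fixed problem constants and unrestricted dimension, we show that the minimax mean squared error is
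\[
\Theta\left(\frac{(\log^*k)^2}{k}\right).
\]
Here $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to obtain a number at most $1$. Theorem \ref{thm:lower} gives the lower bound for all randomized methods. It also gives a lower bound of order $(\log^*k)/k$ for chains that mix geometrically in total variation, however fast the prescribed rate. Theorem \ref{thm:upper} gives a method with error $O((\log^*k)^2/k)$ that uses the problem constants.

The hard instances depend on $k$, have very large dimension, and exist only for very large $k$. Their objectives are nonsmooth, and we claim no such lower bound for convex or uniformly smooth losses. Under total variation mixing, our bounds leave a gap of one factor $\log^*k$.

\section{First-order methods under Markov randomness}

An \emph{instance} consists of a convex function $f:\R^d\to\R$ with minimizer $x^*$, a Markov chain $\{\xi_t\}$ on a finite set $\mathcal S$, and a map $G:\R^d\times\mathcal S\to\R^d$. A \emph{method} has a random seed that is independent of the chain. At time $t=1,\dots,k$ it chooses a query $x_t$, as a measurable function of the seed and the earlier answers, and receives the answer $G(x_t;\xi_t)$. It then outputs a point $\hat x=x_{k+1}$. It may know $k$, the transition matrix, and the constants below.

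\subsection{Assumptions and Preliminaries}

Norms are Euclidean unless indicated. The following conditions correspond to Assumptions 2--5 of \cite{DNPR}. The constants $C>0$ and $M\ge\sigma>0$ are fixed throughout.

\begin{assump}\label{a:chain}
The chain is irreducible and aperiodic, with stationary law $\mu$, and $g(x):=\E_\mu[G(x;\xi)]$ belongs to $\partial f(x)$ for every $x$.
\end{assump}
\begin{assump}\label{a:mix}
$\|\E[G(x;\xi_t)\mid\xi_0=\xi]-g(x)\|\le e^{-t/C}$ for all $x$, $\xi$ and $t\ge0$.
\end{assump}
\begin{assump}\label{a:growth}
$\|G(x;\xi)\|\le M(\|x\|+1)$ for all $x$ and $\xi$.
\end{assump}
\begin{assump}\label{a:sc}
The function $f$ is $\sigma$-strongly convex.
\end{assump}

Assumption \ref{a:mix} concerns only the mean of a sample. We also consider the more common condition
\begin{equation}\label{eq:tv}
\|\Pb(\xi_t\in\cdot\mid\xi_0=\xi)-\mu\|_{\rm TV}\le e^{-t/C}\qquad\text{for all $\xi$ and $t\ge 0$}.
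\end{equation}

In \cite{DNPR} the samples are subgradients of possibly nonconvex losses. We say that an instance is in \emph{loss form} if $G(x;\xi)=g(x)+\nabla\psi_\xi(x)$, where the $\psi_\xi$ are smooth and compactly supported and $\E_\mu[\psi_\xi]=0$. In that case $G(\cdot;\xi)$ is a subgradient of the loss $f+\psi_\xi$, which is bounded below and has mean $f$.

Our first lemma says that, after a random rotation, a method stays close to the span of what it has seen. This is a standard device in oracle lower bounds \cite{WS,ACDFSW}.

\begin{lem}\label{lem:span}
Let $\mathcal V$ be a finite subset of a Euclidean space $\mathcal Z$, let $\delta>0$, and let $d$ be sufficiently large in terms of $|\mathcal V|$, $\dim\mathcal Z$, $\delta$ and $k$. Fix a method, and let $Q:\mathcal Z\to\R^d$ be a uniformly random linear isometry. With probability at least $3/4$ over $Q$ and the seed, the following holds. For every $t\le k+1$ and all $v_1,\dots,v_{t-1}\in\mathcal V$, the point $x_t$ produced after the answers $x_s+Qv_s$, $s<t$, satisfies
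\begin{equation}\label{eq:span}
\operatorname{dist}\big(Q^\top x_t,\operatorname{span}\{v_1,\dots,v_{t-1}\}\big)\le\delta\|x_t\|.
\end{equation}
\end{lem}

\begin{proof}
Fix the seed and $v_1,\dots,v_{t-1}$, and let $L$ be their span. Then $x_t$ depends on $Q$ only through $Q|_L$. Given $Q|_L$, the image of a unit vector $e\perp L$ is uniform on the unit sphere of $(QL)^\perp$. Hence $\E[\ip{Qe}{x_t}^2\mid Q|_L]\le\|x_t\|^2/(d-k)$. Summing over an orthonormal basis of $L^\perp$ and applying Markov's inequality, we see that \eqref{eq:span} fails with probability at most $\dim\mathcal Z/((d-k)\delta^2)$. A union bound over at most $(k+1)|\mathcal V|^k$ sequences finishes the proof.
\end{proof}

\section{Minimax analysis under Markov randomness}

We first construct the hard instances, then bound the progress of any method on them, and finally give a method that matches the bound.

\subsection{Lower bound: the construction}

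The objective is a sum of $r\approx\log^*k$ subproblems, called levels. Each level is a sequence of gates that must be opened in order, in the spirit of the hard function of Nemirovski and Yudin \cite{NY}. Every answer carries a random label. A query that uses the answer inherits this label, much as in fingerprinting attacks on adaptive data analysis \cite{HU}.

To move quickly through one level, a method must use recent answers. When the chain recognizes a recent label, it withholds the gradients of all higher levels. Geometric mixing permits this because those gradients are exponentially small in the age of the label, and this requirement is what limits the number of levels to order $\log^*k$. As a result the levels must share the $k$ queries. With noise variance $\nu$ and $k/r$ queries, each level has squared error of order $\nu r/k$, for a total of $\nu r^2/k$.

\paragraph{Parameters.}
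We take $\sigma=1$ and rescale at the end. Put $\kappa=e^{-1/C}$ and $r=\lfloor\frac14\log^*k\rfloor$, and assume that $k$ is sufficiently large in terms of $C$. Fix $\nu\in\{1,1/r\}$. Starting from $\ell_1=r$, define for $j=1,\dots,r$
\begin{gather*}
\kappa_j=\frac{\kappa}{r\ell_j},\qquad \pi_j=\kappa_j^{\ell_j},\qquad d_j=\lceil 2r/\pi_j\rceil,\qquad \ell_{j+1}=d_j^5,\\
\beta_j=d_j^{-2},\qquad m_j=\frac{\nu d_j^4}{200},\qquad N_j=\left\lceil\frac{20k}{rm_j}\right\rceil.
\end{gather*}
For large $r$ we have $\ell_j<\ell_{j+1}\le2^{2^{\ell_j}}$, so $\log^*\ell_{r+1}\le2r+\log^*r<\log^*k$. Since also $d_j\ge r$, we obtain
\begin{equation}\label{eq:par}
200\,rm_j\le\ell_{j+1}\le k,\qquad 4000\le N_j\le\frac{21k}{rm_j},\qquad \frac{\beta_j^2}{N_j}\ge\frac{\nu r}{4200\,k}.
\end{equation}
Choose $\delta>0$, and then an integer $A$, such that with $\rho=3k\delta$
\begin{equation}\label{eq:small}
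\Gamma:=2\rho\sum_jN_j\le\frac1{2k^3},\qquad \frac1{\sqrt A}+\frac{rk}{A\delta^2}\le\frac1{2k^3}.
\end{equation}

\paragraph{The objective.}
Let $\mathcal Z$ be the orthogonal sum of a label space, with orthonormal basis $e_1,\dots,e_A$, and one copy of $\R^{d_j}$ for each \emph{gate} $(j,b)$, where $1\le j\le r$ and $1\le b\le N_j$. Write $z_{j,b}$ for the component of $z\in\mathcal Z$ in this copy. Each gate has a \emph{secret} $w_{j,b}\in\{\pm d_j^{-1/2}\}^{d_j}$. Fix a finite set $\mathcal K_j$ in the centered ball of radius $1/2$ in $\R^{d_j}$ whose convex hull contains the centered ball of radius $1/4$, and set
\[
\phi_{j,b}(z)=\beta_j\max_{u\in\mathcal K_j}\ip{w_{j,b}+u}{z_{j,b}}.
\]
Then
\begin{equation}\label{eq:phi}
|\phi_{j,b}(z)|\le\|z_{j,b}\|,\qquad \phi_{j,b}(z)\ge\beta_j\big(\ip{w_{j,b}}{z_{j,b}}+\tfrac14\|z_{j,b}\|\big).
\end{equation}
For a linear isometry $Q:\mathcal Z\to\R^d$, define the $1$-strongly convex function
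\[
f(x)=\frac12\|x\|^2+\sum_{j=1}^r\max_{b\le N_j}\Big\{\phi_{j,b}(Q^\top x)+2\rho(N_j-b)\|x\|\Big\}.
\]
Put $z(x)=Q^\top x/\|x\|$, with the convention that $x/\|x\|=0$ at the origin.

Fix a level $j$. We say that $z$ \emph{touches} gate $b$ if $\|z_{j,b}\|>\rho$, and \emph{opens} it if $\phi_{j,b}(z)<-\rho$. An opened gate is touched. The \emph{head} $b_j(z)$ is the least $b$ such that gate $b$ is not opened and no later gate is touched. If there is no such $b$, the head is $N_j$. By minimality,
\begin{equation}\label{eq:head}
b_j(z)=b\ge2\quad\Longrightarrow\quad z\text{ touches gate $b-1$ or gate $b$}.
\end{equation}

The \emph{score} of gate $b$ is $\phi_{j,b}(z)+2\rho(N_j-b)$. No gate after the head has a larger score than the head. Indeed, if such a gate exists, it has $\phi\le\rho$, while the head has $\phi\ge-\rho$. If $b_j(z)>1$, call the gate of largest score before the head the \emph{runner-up}. All ties are broken in a fixed order.

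Let $E_j(z)$ be the set of coordinates of the head and the runner-up. Whichever of these has the larger score maximizes the score in level $j$. Let $\theta_j(z)=\beta_j(w_{j,b}+u)$ be its maximizing linear piece, regarded as a vector of $\mathcal Z$ supported on that gate. Then $\|\theta_j(z)\|\le\frac32\beta_j$. By homogeneity the selected pieces are active in $f$ at $x$ when $z=z(x)$. They therefore define a subgradient $g(x)\in\partial f(x)$ with
\begin{equation}\label{eq:g}
\Big\|g(x)-x-Q\sum_j\theta_j(z(x))\Big\|\le\Gamma.
\end{equation}

\paragraph{The samples.}
At each time $t\in\mathbb Z$, draw the following independent \emph{innovations}:
\begin{itemize}
\item a label $a_t$, uniform on $\{1,\dots,A\}$;
\item bits $\varepsilon^t_{j,i}\sim{\rm Bernoulli}(\kappa_j)$, for $j\le r$ and $1\le i\le\ell_j$;
\item variables $U_{j,t}$, uniform on $[0,1)$, for $j\le r$, and a bit $J_t\sim{\rm Bernoulli}(k^{-3})$.
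\end{itemize}
Put $\omega^t_{j,0}=1$, $\omega^t_{j,i}=\varepsilon^t_{j,i}\,\omega^{t-1}_{j,i-1}$, and $I_{j,t}=\omega^t_{j,\ell_j}$. The $I_{j,t}$ are products over disjoint sets of bits, so they are independent, with $I_{j,t}\sim{\rm Bernoulli}(\pi_j)$.

For $\|z\|\le1$, let
\[
\age_t(z)=\inf\{i\ge1:|\ip{z}{e_{a_{t-i}}}|>\delta\}.
\]
Level $j$ is \emph{muted} if $\age_t(z)\le\ell_j$, and \emph{served} if $\ell_j<\age_t(z)\le\ell_{j+1}$. At most one level is served. Set
\[
\nu_{j,t}=\begin{cases}\nu&\text{if $j$ is served},\\ 1/r&\text{otherwise},\end{cases}
\qquad
\lambda_{j,t}=\begin{cases}0&\text{if $j$ is muted},\\ \sqrt{d_j/\nu_{j,t}}\;\theta_j(z)&\text{otherwise}.\end{cases}
\]
Since $\theta_j(z)$ is supported on one gate, $\|\lambda_{j,t}\|_1\le3\sqrt r/(2d_j)\le\pi_j$.

For $\|\lambda\|_1\le1$, let $P_\lambda$ be the law on $\{\pm1\}^{E_j(z)}$ with density $1+\ip{\lambda}{y}$ relative to the uniform law. Its mean is $\lambda$. Generate $y_{j,t}$ with law $P_{I_{j,t}\lambda_{j,t}/\pi_j}$ by applying the inverse distribution function to $U_{j,t}$, and put
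\[
v_t(z)=e_{a_t}+\sum_{j=1}^r\sqrt{\nu_{j,t}/d_j}\;y_{j,t}.
\]
Finally, define
\begin{equation}\label{eq:G}
G(x;\xi_t)=x+Qv_t(z(x))+k^3J_tR(x),\qquad R(x)=g(x)-x-Q\,\E[v_t(z(x))].
\end{equation}
The last term of $G$ is a rare correction that makes the mean exactly $g(x)$. The next lemma supplies the state $\xi_t$.

\begin{lem}\label{lem:chain}
The samples \eqref{eq:G} are generated by a stationary finite Markov chain that does not depend on $Q$ or the secrets and satisfies Assumption \ref{a:chain}. Moreover, for all $x$, $\xi$ and $t\ge0$,
\[
\|G(x;\xi)-x\|\le4,\qquad \|\E[G(x;\xi_t)\mid\xi_0=\xi]-g(x)\|\le8\kappa^t.
\]
If $\nu=1/r$, the chain also satisfies \eqref{eq:tv}.
\end{lem}

\begin{proof}
Averaging $v_t(z)$ over $U_{1,t},\dots,U_{r,t}$ gives
\begin{equation}\label{eq:avg}
e_{a_t}+\sum_j\frac{I_{j,t}}{\pi_j}\,\mathbf 1\{\age_t(z)>\ell_j\}\,\theta_j(z).
\end{equation}
At most $\delta^{-2}$ labels satisfy $|\ip z{e_a}|>\delta$, so $\Pb(\age_t(z)\le\ell_j)\le k/(A\delta^2)$. Also $\|\E[e_{a_t}]\|=A^{-1/2}$. With \eqref{eq:small} and \eqref{eq:g}, this gives $\|R(x)\|\le k^{-3}$. Since $\|v_t(z)\|^2\le1+2\sum_j\nu_{j,t}\le5$, the first bound follows.

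Only finitely many laws occur in the definition of $y_{j,t}$, even as $z$ and the secrets vary. We may thus replace $U_{j,t}$ by its cell in a fixed finite partition of $[0,1)$. Let $K_t$ be the largest $i$ such that $\omega^t_{j,i}=1$ for some $j$, and define the \emph{short state}
\[
\big(J_t,\ (U_{j,t})_j,\ (\omega^t_{j,i})_{j,i},\ a_t,a_{t-1},\dots,a_{t-K_t}\big).
\]
Since $K_t\le K_{t-1}+1$, it is a function of the previous short state and the new innovations. If $I_{j,t}=1$ then $K_t\ge\ell_j$. Hence the short state determines \eqref{eq:avg} for every $z$. For $\nu=1/r$ it determines $v_t(z)$ itself, and we take it as $\xi_t$. For $\nu=1$ we let $\xi_t$ record in addition all of $a_t,\dots,a_{t-\ell_{r+1}}$.

In both cases $\xi_t$ is a Markov chain and is a function of the innovations from the last $\ell_{r+1}+1$ times. It therefore reaches its stationary law $\mu$ exactly in finitely many steps, and is irreducible and aperiodic on the support of $\mu$. By \eqref{eq:G}, $\E_\mu[G(x;\xi)]=g(x)$.

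Now run a copy started at $\xi$ and a stationary copy with the same innovations. At each step, all the bits $\varepsilon_{j,i}$ vanish with probability at least $1-\sum_j\ell_j\kappa_j=1-\kappa$. From such a step onward, the two short states agree. This proves \eqref{eq:tv} for $\nu=1/r$. For either $\nu$, the event that such a step occurs by time $t\ge1$ is independent of $(U_{j,t})_j$, and on it the two copies have the same $J_t$ and the same average \eqref{eq:avg}. The two means of $G(x;\xi_t)$ therefore differ by at most $8\kappa^t$. The case $t=0$ follows from the first bound.
\end{proof}

\subsection{Lower bound: progress of an arbitrary method}

Fix a method, and draw $Q$ and all the secrets independently and uniformly. Let $\mathcal V\subset\mathcal Z$ consist of all vectors whose coordinates are among the numbers $0$, $1$, $\pm\sqrt{\nu/d_j}$ and $\pm\sqrt{1/(rd_j)}$, $j\le r$. Take $d$ as in Lemma \ref{lem:span}.

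Let $\mathcal E$ be the event that the conclusion of that lemma holds, the labels $a_1,\dots,a_k$ are distinct, and $J_1=\dots=J_k=0$. Then $\Pb(\mathcal E)\ge\frac34-k^2/A-k^{-2}\ge\frac12$. In the next three lemmas we condition on values of the seed, $Q$, all the labels and all the $J_t$ for which $\mathcal E$ holds. The secrets remain independent and uniform.

Write $z_t=z(x_t)$ and $v_t=v_t(z_t)$. Then $z_t$ is a deterministic function of $v_1,\dots,v_{t-1}$. The variables $I_{j,t}$ and $U_{j,t}$ have no influence on the answers before time $t$, and
\[
(1-\pi_j)P_0+\pi_jP_{\lambda/\pi_j}=P_\lambda.
\]
Hence, given the secrets and $v_1,\dots,v_{t-1}$, the vectors $y_{j,t}$ are independent with laws $P_{\lambda_{j,t}}$.

For a fixed level $j$, let $T_b$ be the first $t\le k$ with $b_j(z_t)\ge b$, or $\infty$ if there is none. We first show that a method cannot use a newly found gate without carrying a recent label.

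\begin{lem}\label{lem:mark}
If $t\le k$ and $z_t$ touches gate $b$, then $t>T_b$ and $\age_t(z_t)\le t-T_b$. If $T_{b+1}\le k$, then $T_b<T_{b+1}$ and $z_{T_{b+1}}$ opens gate $b$.
\end{lem}

\begin{proof}
By \eqref{eq:span}, $z_t=\sum_{s<t}c_sv_s+\zeta$ with $\|\zeta\|\le\delta$. The component of $v_s$ on gate $b$ has norm at most $1$, and vanishes for $s<T_b$. If $z_t$ touches the gate, then
\[
3k\delta<\delta+\sum_{T_b\le s<t}|c_s|.
\]
So $|c_s|>2\delta$ for some $s\in[T_b,t)$. Since the labels are distinct, $|\ip{z_t}{e_{a_s}}|\ge|c_s|-\delta>\delta$. This proves the first claim.

By that claim, no gate after $b$ is touched at time $T_{b+1}$. The head exceeds $b$ at this time, so gate $b$ is opened. In particular it is touched, which gives $T_b<T_{b+1}$.
\end{proof}

Call a gate $b$ with $2\le b<N_j$ \emph{cheap} if $T_{b+1}\le k$, $T_{b+1}-T_{b-1}\le\ell_{j+1}$, and level $j$ is served at most $m_j$ times during $[T_b,T_{b+1})$.

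\begin{lem}\label{lem:cheap}
Each gate is cheap with probability at most $1/10$.
\end{lem}

\begin{proof}
Condition also on all secrets except $w=w_{j,b}$. Define a null experiment, with law $\Pb_0$, by changing the oracle at level $j$ in two ways. Use $\min\{b_j(z),b\}$ as the head, with the corresponding runner-up, and draw $y_{j,t}$ uniformly whenever this truncated head equals $b$.

The truncated head and its runner-up depend only on $z$ and the secrets of gates before $b$. So does $\theta_j(z)$ when the head is less than $b$. Thus, under $\Pb_0$, the secret $w$ is independent of the queries and of $T_b$. By \eqref{eq:phi} and Hoeffding's inequality, a fixed query opens gate $b$ with probability at most $e^{-d_j/32}$. Lemma \ref{lem:mark} holds in the null experiment with the same proof. If the gate is cheap, one of the $\ell_{j+1}$ queries after $T_b$ opens it. Hence
\[
\Pb_0(\text{cheap})\le d_j^5e^{-d_j/32}.
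\]

Consider the times $t\le k$ with $t<T_{b+1}$ at which $b_j(z_t)=b$ and level $j$ is served. Let $\Lambda$ be the product of $1+\ip{\lambda_{j,t}}{y_{j,t}}$ over the first $\lfloor m_j\rfloor$ such times, or over all of them if there are fewer. Whether $t$ is included is determined by $w$ and the earlier answers. Under $\Pb_0$ each factor has conditional second moment $1+\|\lambda_{j,t}\|^2$. Therefore
\[
\E_0[\Lambda^2]\le\exp\Big(m_j\cdot\frac{9d_j\beta_j^2}{4\nu}\Big)=e^{9d_j/800}\le e^{d_j/64}.
\]

The event that the gate is cheap is determined by $w$ and the answers before $T_{b+1}$. Before that time, the two experiments differ only at steps with $b_j(z_t)=b$. On a cheap history, \eqref{eq:head} and Lemma \ref{lem:mark} give $\age_t(z_t)\le t-T_{b-1}\le\ell_{j+1}$ at every such step. So level $j$ is either served, or muted with $\lambda_{j,t}=0$. The likelihood ratio of a cheap history, stopped before $T_{b+1}$, is therefore exactly $\Lambda$. By the Cauchy--Schwarz inequality,
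\[
\Pb(\text{cheap})^2=\E_0[\Lambda\mathbf 1_{\text{cheap}}]^2\le d_j^5e^{-d_j/64}.
\]
This is at most $1/100$ because $d_j\ge r$ is large.
\end{proof}

Let $F_j=\max_{t\le k}b_j(z_t)$ be the last gate reached in level $j$.

\begin{lem}\label{lem:count}
$\E\big[\sum_jF_j/N_j\big]\le r/2$.
\end{lem}

\begin{proof}
Let $S_j$ be the number of times level $j$ is served, so that $\sum_jS_j\le k$. Consider the gates $2\le b<F_j$. The differences $T_{b+1}-T_{b-1}$ sum to at most $2k$, so at most $2k/\ell_{j+1}$ of them exceed $\ell_{j+1}$. At most $S_j/m_j$ of the disjoint intervals $[T_b,T_{b+1})$ contain more than $m_j$ served times. All remaining gates are cheap. By Lemma \ref{lem:cheap}, the definition of $N_j$, and \eqref{eq:par},
\[
\frac{\E[F_j]}{N_j}\le\frac2{N_j}+\frac{2k}{\ell_{j+1}N_j}+\frac{\E[S_j]}{m_jN_j}+\frac1{10}
\le\frac1{1000}+\frac{r\,\E[S_j]}{20k}+\frac1{10}.
\]
Summing over $j$ proves the lemma.
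\end{proof}

We can now prove the main lower bound.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $k\ge k_0(C)$ there is a dimension $d$ such that both statements below hold for every method making $k$ queries in $\R^d$. In both, the chain starts from its stationary law.
\begin{enumerate}
\item[(a)] Some instance satisfying Assumptions \ref{a:chain}--\ref{a:sc} has
\[
\E\|\hat x-x^*\|^2\ge\frac{c\min\{1,M\}^2}{\sigma^2}\cdot\frac{(\log^*k)^2}{k}.
\]
\item[(b)] Some instance satisfying Assumptions \ref{a:chain}--\ref{a:sc} and \eqref{eq:tv} has
\[
\E\|\hat x-x^*\|^2\ge\frac{c\min\{1,M\}^2}{\sigma^2}\cdot\frac{\log^*k}{k}.
\]
\end{enumerate}
If the seed of the method takes finitely many values, both instances can be taken in loss form.
\end{thm}

\begin{proof}
We first locate the minimizer. Let $z^0$ minimize $\frac12\|z\|^2+\sum_j\max_b\phi_{j,b}(z)$. This problem separates over levels. The function $\max_b\phi_{j,b}$ is the support function of the convex hull of the mutually orthogonal sets $\beta_j(w_{j,b}+\operatorname{conv}\mathcal K_j)$. The level-$j$ part of $-z^0$ is the point of least norm in this hull.

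Let $u_b$ be the point of least norm in the $b$th set, so that $\beta_j/2\le\|u_b\|\le\beta_j$. By orthogonality, the point of least norm in the hull is the convex combination of the $u_b$ with weights proportional to $\|u_b\|^{-2}$. Each weight is at least $1/(4N_j)$. Hence
\begin{equation}\label{eq:z0}
\|z^0_{j,b}\|\ge\frac{\beta_j}{8N_j},\qquad\|z^0\|\le\sum_j\beta_j\le1.
\end{equation}
Let $f^0$ be the function obtained from $f$ by setting $\rho=0$. It is minimized at $Qz^0$, and $f^0\le f\le f^0+\Gamma\|\cdot\|$. Adding the strong convexity inequalities of $f$ and $f^0$ at their minimizers gives $\|x^*-Qz^0\|^2\le\Gamma$. In particular $\|x^*\|\le2$.

Next we bound the error. Let $\Pi$ be the orthogonal projection of $\mathcal Z$ onto the gates $(j,b)$ with $b>F_j$. It annihilates every $v_t$. On $\mathcal E$, \eqref{eq:span} gives $\|\Pi Q^\top\hat x\|\le\delta\|\hat x\|$, and so
\[
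\|\Pi z^0\|\le\sqrt\Gamma+\|\hat x-x^*\|+\delta\|\hat x\|\le2\|\hat x-x^*\|+3k^{-3/2}.
\]
On the other hand, \eqref{eq:z0}, \eqref{eq:par} and Lemma \ref{lem:count} give
\[
\E\big[\|\Pi z^0\|^2\mid\mathcal E\big]\ge\sum_j\frac{\beta_j^2}{64N_j}\,\E\Big[1-\frac{F_j}{N_j}\,\Big|\,\mathcal E\Big]\ge\frac{\nu r^2}{537600\,k}.
\]
Since $\Pb(\mathcal E)\ge1/2$, for large $k$ we obtain
\begin{equation}\label{eq:main}
\E\|\hat x-x^*\|^2\ge10^{-7}\,\nu r^2/k.
\end{equation}
Fix a choice of $Q$ and the secrets for which \eqref{eq:main} holds.

Suppose now that the seed takes finitely many values. Since $\mathcal S$ is finite, the method can query only a finite set $\mathcal P$ of points on this instance. Take a smooth function $\chi$ supported in the unit ball, with $\chi(0)=1$, $|\chi|\le1$ and $\|\nabla\chi\|\le2$. Choose $\epsilon>0$ so that the closed $\epsilon$-balls around the points of $\mathcal P$ are disjoint, and put
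\[
\psi_\xi(x)=\sum_{p\in\mathcal P}\chi\Big(\frac{x-p}\epsilon\Big)\ip{G(p;\xi)-g(p)}{x-p}.
\]
Then $\E_\mu[\psi_\xi]=0$. In the ball around $p$ we have $\nabla\psi_\xi(x)=H(x)(G(p;\xi)-g(p))$, where the matrix $H(x)$ does not depend on $\xi$, has norm at most $3$, and is the identity at $p$. Replacing $G$ by $g+\nabla\psi_\xi$ therefore changes no answer received by the method. The two bounds of Lemma \ref{lem:chain} still hold, with $28$ and $24\kappa^t$ on their right-hand sides.

Finally, let $\gamma=\min\{1,M\}/28$, and pass to the objective $(\gamma^2/\sigma)f(\sigma x/\gamma)$ with samples $\gamma G(\sigma x/\gamma;\xi)$. This objective is $\sigma$-strongly convex. The samples have norm at most $\sigma\|x\|+M$ and bias at most $\kappa^t$, so Assumptions \ref{a:chain}--\ref{a:sc} hold. A method for the rescaled instances induces one for the original instances, and the rescaling multiplies squared errors by $\gamma^2/\sigma^2$. Now \eqref{eq:main} gives (a) with $\nu=1$ and (b) with $\nu=1/r$.
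\end{proof}

\subsection{Upper bound: delayed corrections}

We now show that the rate in Theorem \ref{thm:lower}(a) is attained. The method runs projected {\sf SGD} and occasionally queries past iterates again after a delay. A delay $D$ leaves bias of order $2^{-D}$, which is harmless for about $2^D$ steps, so $\log^*k$ different delays suffice. The random telescoping corrections follow the multilevel Monte Carlo idea used in \cite{DL}, and the doubling epochs follow \cite{HK}. The notation of this subsection is independent of the preceding two.

Strong convexity and $\|g(0)\|\le M$ give $\|x^*\|\le M/\sigma$. Let $\Pi$ be the projection onto the centered ball of radius $M/\sigma$. On this ball the samples have norm at most
\[
B=\max\{1,M(1+M/\sigma)\}.
\]
Let $h=\lceil C\rceil$. We use only the answers at times $h,2h,\dots$, and call time $ih$ \emph{slot} $i$. \emph{Round} $s$ consists of the slots $3s-2$, $3s-1$ and $3s$.

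Put $n_0=1$, $D_0=0$, and
\[
n_j=8\cdot2^{D_{j-1}},\qquad D_j=2^{-j}n_j\qquad(j\ge1).
\]
We have $D_1=4$, and induction gives $D_j\ge2(j+1)$ and $D_{j+1}/2\ge2^{D_j/2}$ for $j\ge1$. Hence the $n_j$ are increasing powers of two, with $\log^*n_j\ge j$.

A \emph{block} of level $0$ is one \emph{active} round. A block of level $j\ge1$ consists of $n_j/n_{j-1}$ consecutive blocks of level $j-1$, followed by $D_j$ idle rounds. It has $n_j$ active rounds and at most $2n_j$ rounds in all.

An \emph{epoch} of size $N$, where $N\ge8$ is a power of two, consists of $N/n_r$ blocks of level $r$, where $n_r\le N<n_{r+1}$. Its parameters are
\[
\eta=\frac8{\sigma N},\qquad p=\frac1{4r},\qquad q_j=(1-p)^j\ge\frac12\quad(0\le j\le r).
\]
Each block of positive level is \emph{audited} with probability $p$, according to independent coins tossed in advance.

Each block has an input and an output. The first sub-block of a block receives the input of that block, and each later sub-block receives the output of its predecessor. The level-$r$ blocks of an epoch are chained in the same way. Let $x_s$ now denote the input of active round $s$, and define
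\[
Y^j_s=G(x_s;\xi_{h\iota_j(s)}),\qquad \iota_j(s)=3(s+D_j)-
\begin{cases}2&j=0,\\ 1&j\text{ odd},\\ 0&j\ge2\text{ even}.\end{cases}
\]
These vectors are defined whether or not the method queries them. The output of active round $s$ is $\Pi(x_s-\eta Y_s^0)$.

Consider a block of level $j\ge1$ with input $y$, and let $z$ be the output of its last sub-block. For each of its active rounds $s$, the rounds $s+D_{j-1}$ and $s+D_j$ lie in the block. Let $\chi_s$ be the indicator that neither of these two rounds lies in an audited block of level less than $j$. The number $\E[\chi_s]$ is known, and is at least $1-2rp=1/2$. Put
\[
W=\frac{q_j}p\sum_s\frac{\chi_s}{\E[\chi_s]}\big(Y_s^j-Y_s^{j-1}\big),
\]
where the sum is over the active rounds of the block. The output of the block is
\[
y^+=\begin{cases}\Pi(y-\eta W)&\text{if the block is audited},\\ z&\text{otherwise}.\end{cases}
\]
An audited block thus discards its progress and applies a correction to its input.

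This procedure needs at most one query per slot. The first slot of an active round $s$ is used for $Y_s^0$. By the definition of $\chi_s$, the other slots of a round are requested only by the lowest audited block containing that round. The two kinds of samples that this block needs use different slots.

\begin{lem}\label{lem:noise}
Suppose that Assumptions \ref{a:chain}--\ref{a:sc} hold. For every block of level $j\ge1$ with input $y$, and each of its active rounds $s$,
\[
\E\|W\|^2\le\frac{384B^2n_j}{p^2},\qquad \big|\E\ip{Y_s^j-Y_s^{j-1}}{x_s-y}\big|\le\frac{64\eta B^2}p.
\]
\end{lem}

\begin{proof}
Let $\mathcal F_m$ be generated by all the coins and by the chain up to slot $m$. Then $x_s$ and $y$ are $\mathcal F_{3s-3}$-measurable. Write $Z_s^i=Y_s^i-g(x_s)$, so that $\|Z_s^i\|\le2B$. The Markov property and Assumption \ref{a:mix} give
\begin{equation}\label{eq:bias}
\|\E[Z_s^i\mid\mathcal F_m]\|\le B\,2^{-(\iota_i(s)-m)}\qquad\text{for }3s-3\le m\le\iota_i(s).
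\end{equation}
For $s<s'$, conditioning at slot $\max\{\iota_i(s),3s'-3\}$ yields
\[
\big|\E[\ip{Z_s^i}{Z_{s'}^i}\mid\text{coins}]\big|\le2B^2\big(2^{-(s'-s)}+2^{-D_i}\big).
\]
The weights $\alpha_s=\chi_s/\E[\chi_s]$ lie in $[0,2]$ and depend only on the coins. For $i\in\{j-1,j\}$ we have $2^{-D_i}\le8/n_j$, and thus
\[
\E\Big\|\sum_s\alpha_sZ_s^i\Big\|^2\le16B^2n_j+16B^2\Big(n_j+\frac{n_j^2}2\cdot\frac8{n_j}\Big)=96B^2n_j.
\]
Since $Y^j_s-Y^{j-1}_s=Z^j_s-Z^{j-1}_s$, the first bound follows.

For the second, note that $\|W\|\le4Bn_j/p$. By induction on $i$, the output of any block of level $i$ is within $4\eta Bn_i/p$ of its input. The point $x_s$ is reached from $y$ through disjoint completed blocks inside the given block, so $\|x_s-y\|\le4\eta Bn_j/p$. By \eqref{eq:bias},
\[
\|\E[Y_s^j-Y_s^{j-1}\mid\mathcal F_{3s-3}]\|\le16B/n_j.
\]
Multiplying these two estimates proves the claim.
\end{proof}

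The next lemma shows that a block of level $j$ makes the same progress as {\sf SGD} with samples delayed by $D_j$, up to a controlled increase in variance.

\begin{lem}\label{lem:block}
Suppose that Assumptions \ref{a:chain}--\ref{a:sc} hold. Every block of level $j\ge0$, with input $y$ and output $y^+$, satisfies
\[
\E\|y^+-x^*\|^2\le\E\|y-x^*\|^2-2\eta q_j\sum_s\E\ip{Y_s^j}{x_s-x^*}+\eta^2B^2n_j\Big(1+\frac{512j}p\Big).
\]
\end{lem}

\begin{proof}
For $j=0$ this follows from nonexpansiveness of $\Pi$. Let $j\ge1$, and write $\Delta_s=Y_s^j-Y_s^{j-1}$.

The points $x_s$ and $y$ are functions of the chain and of the coins of blocks that end before round $s$. The indicator $\chi_s$ uses none of these coins, so it is independent of $(y,\Delta_s)$. Consequently
\[
p\,\E\ip W{y-x^*}=q_j\sum_s\E\ip{\Delta_s}{y-x^*}.
\]
The coin of the block itself is independent of $(y,z,W)$, which gives
\[
\E\|y^+-x^*\|^2\le(1-p)\E\|z-x^*\|^2+p\,\E\|y-\eta W-x^*\|^2.
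\]
Apply the induction hypothesis to each sub-block, and use $(1-p)q_{j-1}=q_j$. We obtain
\begin{align*}
\E\|y^+-x^*\|^2\le{}&\E\|y-x^*\|^2-2\eta q_j\sum_s\E\big[\ip{Y_s^{j-1}}{x_s-x^*}+\ip{\Delta_s}{y-x^*}\big]\\
&+p\eta^2\E\|W\|^2+\eta^2B^2n_j\Big(1+\frac{512(j-1)}p\Big).
\end{align*}
The expression in square brackets equals $\ip{Y_s^j}{x_s-x^*}-\ip{\Delta_s}{x_s-y}$. By Lemma \ref{lem:noise}, the terms $\ip{\Delta_s}{x_s-y}$ contribute at most $128\eta^2B^2n_j/p$, and the term with $W$ contributes at most $384\eta^2B^2n_j/p$. This completes the induction.
\end{proof}

The full method starts from $0$ and runs epochs of sizes $8,16,\dots,N_*$, where $N_*$ is the largest power of two not exceeding $k/(12h)$. Each epoch returns the average of the $x_s$ over all its active rounds, and this average is the input of the next epoch. The last average is $\hat x$. The epochs take at most $4N_*$ rounds, hence at most $k$ transitions. The seed takes finitely many values.

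\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{a:chain}--\ref{a:sc} hold and $k\ge96\lceil C\rceil$. In every dimension and for every initial law of the chain, the method above satisfies
\[
\frac\sigma2\,\E\|\hat x-x^*\|^2\le\E[f(\hat x)]-f(x^*)\le\frac{2^{21}\lceil C\rceil B^2}{\sigma}\cdot\frac{(\log^*k)^2}k.
\]
Consequently, for fixed $C$, $M$ and $\sigma$, the minimax mean squared error, in the worst case over the dimension, is $\Theta((\log^*k)^2/k)$ as $k\to\infty$.
\end{thm}

\begin{proof}
Consider an epoch of size $N$ with input $y$ and average $\bar x$. Summing Lemma \ref{lem:block} over its blocks of level $r$, and using $2q_r\ge1$, gives
\[
\frac1N\sum_s\E\ip{Y_s^r}{x_s-x^*}\le\frac{\E\|y-x^*\|^2}{\eta N}+\eta B^2(1+2048r^2).
\]
We have $2^{-D_r}=8/n_{r+1}<8/N$ and $\|x_s-x^*\|\le2B/\sigma$. By \eqref{eq:bias}, replacing $Y^r_s$ by $g(x_s)$ therefore changes the left-hand side by at most $16B^2/(\sigma N)$.

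Put $K=2^{15}B^2(\log^*k)^2/\sigma$. Convexity, the choice of $\eta$, and $1\le r\le\log^*k$ now yield
\[
\E[f(\bar x)]-f(x^*)\le\frac\sigma8\E\|y-x^*\|^2+\frac KN\le\frac14\big(\E[f(y)]-f(x^*)\big)+\frac KN,
\]
where the last step uses strong convexity. Initially $f(0)-f(x^*)\le M^2/\sigma\le K/2$. By induction, the expected gap after the epoch of size $N$ is at most $2K/N$. Since $N_*>k/(24h)$, the stated bound follows. The last assertion combines this bound with Theorem \ref{thm:lower}(a).
\end{proof}

\end{document}
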